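# Privacy Auditing with One (1) Run of Many (ℓ) Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-run privacy audits are held back by pathological algorithms that occasionally expose many canaries at once. We determine how much it helps to know that the audited algorithm is an adaptive composition of $\ell$ private steps. Suppose there are $m$ canaries and each step is $(\mu/\sqrt\ell,\delta_0)$-differentially private. We show that the worst-case p-value for beating the optimal composition theorem by a fixed margin is
$$\exp\big(-\min\{m,\log(1/\delta_0)\}\cdot e^{-\Theta(\ell)}\big),$$
up to constant factors. Thus composition does rule out the pathological behavior, but only with exponentially many canaries and a doubly exponentially small $\delta_0$.

## 1 Introduction

An algorithm $M$ is $(\varepsilon,\delta)$-differentially private (DP) [DMNS06] if
$$\mathbb P[M(x)\in O]\le e^\varepsilon\,\mathbb P[M(x')\in O]+\delta$$
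for all neighboring inputs $x,x'$ and all events $O$. A privacy audit tests such a claim by experiment. Steinke, Nasr, and Jagielski [SNJ23] showed that one execution suffices. Their auditor includes each of $m$ "canaries" according to a fair coin, runs the algorithm, and counts how many coins it can guess. For pure DP ($\delta=0$), randomized response is the worst case, and $m$ canaries are as good as $m$ independent runs.

Beyond pure DP the audit is looser. They trace this to a pathological algorithm that, with small probability, exposes many canaries together [SNJ23, §7]. Adding canaries does not make that event less likely. As a direction for further work, they suggest exploiting the fact that training is a composition of many private steps. This leads us to ask:

> *Does composition rule out the pathological algorithms?*

### 1.1 Our Contributions

**Our result (§2):** It does, at an exponential price. Against a composition of $\ell$ pure DP steps with a fixed total budget, $m$ canaries are worth $m\cdot e^{-\Theta(\ell)}$ independent runs. If the steps have $\delta_0>0$, then $m$ is capped at $\log(1/\delta_0)$ in this expression.

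**Our analysis (§5):** We prove that the optimal composition theorem holds for the empirical fraction of correct guesses, except with a probability that is exponentially small in $\min\{m,\log(1/\delta_0)\}$. The steps are arbitrary and may couple the canaries in any way. No analysis that uses only the overall privacy curve can give a p-value that tends to zero here.

**Our construction (§6):** We build a pathological algorithm out of small private steps. For any fixed total budget, however small, it guesses 99% of $e^{\Omega(\ell)}$ canaries with constant probability. This matches our analysis up to the constant in the exponent.

## 2 Our Auditing Problem

Let $S\in\{-1,+1\}^m$ be uniform. Two inputs are neighbors if they differ in one coordinate.

An *$\ell$-step composition* first draws public randomness $Y_0$, independently of $S$. It then draws $Y_j\leftarrow M_j(\cdot\mid S,Y_{<j})$ for $j=1,\dots,\ell$. For every fixed history, $M_j$ must be $(\varepsilon_0,\delta_0)$-DP as a function of $S$. The guesses $T\in\{-1,0,+1\}^m$ are a function of $Y_0,\dots,Y_\ell$, with $0$ denoting abstention. The number of correct guesses is $W=|\{i:T_i=S_i\}|$.

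We write
$$\mu=\sqrt\ell\,\varepsilon_0\qquad\text{and}\qquad\bar\varepsilon=\ell\varepsilon_0$$
for the parameters of advanced and basic composition. Note that $\bar\varepsilon^2=\mu^2\ell$.

Let $p(m,r,v)$ be the supremum of $\mathbb P[W\ge v]$ over all $\ell$-step compositions that make exactly $r$ guesses. This is the best valid p-value for observing $v$ correct guesses out of $r$.

The benchmark is the privacy curve of $\ell$ randomized responses on one bit:
$$\delta_*(\varepsilon)=(1+e^{\varepsilon_0})^{-\ell}\sum_{j=0}^\ell\binom\ell j\big(e^{(\ell-j)\varepsilon_0}-e^{\varepsilon+j\varepsilon_0}\big)_+ .$$
Every $\ell$-step composition is $(\varepsilon,\delta_*(\varepsilon)+\ell\delta_0)$-DP [KOV15, MV16]. Hence the *payoff*
$$\Pi=W-e^\varepsilon(\|T\|_1-W)$$
has mean at most $(\delta_*(\varepsilon)+\ell\delta_0)m$. Independent randomized responses attain mean $\delta_*(\varepsilon)m$. We ask how likely it is that this is exceeded by $\eta m$.

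**Theorem 2.1 (Main Result).** *Fix $\mu>0$, $\varepsilon\ge0$, $\eta\in(0,1]$, and $q\in(0,1)$. There are constants $\beta_1,c,C,\ell_0>0$ such that the following holds. Let $\ell\ge\ell_0$, $\varepsilon_0=\mu/\sqrt\ell$, and $\delta_0\in[0,1]$. Suppose $r\le m$, $v\le qr$, and*
$$v-e^\varepsilon(r-v)\ge(\delta_*(\varepsilon)+\eta)m .$$
*Then, with $\bar m=\min\{m,\log(1/\delta_0)\}$,*
$$\beta_1\exp\big(-\bar m\,e^{-c\ell}\big)\;\le\;p(m,r,v)\;\le\;3\exp\big(-\bar m\,e^{-C\ell}\big).$$

In particular, to reject at a significance level $\beta\le\min\{\beta_1^2,1/2\}$, it is necessary and sufficient that $\bar m\ge e^{\Theta(\ell)}\log(1/\beta)$.

There are two natural points of comparison. With $m$ independent runs and one canary per run, Hoeffding's inequality gives the p-value $e^{-\Omega(m)}$ for every $\ell$, provided $\ell\delta_0\le\eta/2$.

With one run and only the curve $\delta_*$ as the null hypothesis, the p-value has a floor. Let $\varepsilon'=\log(2/(1-q))$. With probability $\delta_*(\varepsilon')$, apply $\varepsilon'$-DP randomized response to $r$ canaries, and otherwise guess them at random. This algorithm satisfies the whole curve. By Markov's inequality, it has $\mathbb P[W\ge qr]\ge\delta_*(\varepsilon')/2$ for every $m$.

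## 3 Related Work

Mahloujifar, Melis, and Chaudhuri [MMC24] sharpen the analysis of [SNJ23] by using the entire privacy curve. Both analyses are subject to the floor just described. Keinan, Shenfeld, and Ligett [KSL25] characterize the algorithms for which the one-run audit of pure DP is tight.

Xiang et al. [XWXTW25, Theorem 1] state that independent channels are the worst case for every privacy curve. Theorem 6.1 shows that this domination fails even among compositions of pure DP steps.

Other audits use the iterations of DP-SGD directly, by testing individual steps [NHS+23] or by a Gaussian approximation to summed scores [AWSMZ26]. We keep the end-to-end guessing game and assume nothing about the steps except their privacy.

Our analysis uses several known ideas. Conditioning on the bad event is a standard route to a strong converse [TW20]. Revealing random coordinates to reduce correlations goes back to [Mon08, RT12]. The comparison with randomized response for a single bit is that of [KOV15]. Our new ingredient is Lemma 5.3, which transfers this comparison to correlated posteriors with an error that telescopes.

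The closest precursor of our construction is due to Rogers, Roth, Smith, and Thakkar [RRST16]. They leak a syndrome of the dataset and then release the whole dataset by a stability argument. Steinke [Ste25] and Leeman and Manurangsi [LM25] perform selection through noisy queries about differences of scores, and the latter create large gaps by subsampling candidates. Phase 1 below uses these ideas. Sampling with exponential marks is in the spirit of [LE18]. The rate $e^{-\Theta(\ell)}$ comes from Phase 2, in which many selections share the privacy budget of each step.

## 4 Background

Logarithms are natural and $d$ is Hamming distance. Output spaces are standard Borel. Since there are finitely many inputs, we may describe each step by densities with respect to a common measure.

### 4.1 Differential Privacy

We use three standard facts.

- Adding independent Laplace noise of scale $1/\varepsilon_0$ to a vector of $\ell_1$-sensitivity 1 is $\varepsilon_0$-DP [DMNS06].
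- If each loss $L_z$ has sensitivity 1, then choosing $z$ with probability proportional to $e^{-\varepsilon_0L_z/2}$ is $\varepsilon_0$-DP [MT07].
- An $(\varepsilon_0,\delta_0)$-DP algorithm is $(k\varepsilon_0,\,ke^{k\varepsilon_0}\delta_0)$-DP for inputs at distance $k$.

### 4.2 Information Theory

Let $\mathrm{kl}(a\|b)$ be the relative entropy between Bernoulli distributions with means $a$ and $b$. Pinsker's inequality gives $|a-b|\le\sqrt{\mathrm{kl}(a\|b)/2}$. Expanding the definition gives
$$\mathrm{kl}(a\|b)=\mathrm{kl}(a\|a')+\mathrm{kl}(a'\|b)+(a-a')(\operatorname{logit}a'-\operatorname{logit}b).\tag{1}$$

**Lemma 4.1 (Marton [Mar96]).** *Let $\nu$ and $\nu'$ be distributions on $\{-1,+1\}^k$, with $\nu'$ a product distribution. They have a coupling whose expected Hamming distance is at most $\sqrt{k\,\mathrm{KL}(\nu\|\nu')/2}$.*

## 5 Theoretical Analysis

**Theorem 5.1 (Upper Bound).** *Let $\varepsilon\ge0$ and $\eta\in(0,1]$. Set*
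$$\alpha=\frac{\eta^4}{32(1+e^\varepsilon)^4(1+\mu^2)},\qquad m'=\min\Big\{m,\log\frac1{\ell\delta_0}\Big\}.$$
*Every $\ell$-step composition satisfies*
$$\mathbb P\big[\Pi\ge(\delta_*(\varepsilon)+\eta)m\big]\le\exp\Big(1-\frac\alpha8\,m'\,e^{-2\bar\varepsilon^2/\alpha^2}\Big).$$

We may fix $Y_0$. Suppose the event in the theorem has probability $e^{-\tau}>0$. *For the rest of this section, all probabilities and entropies refer to the distribution $P$ obtained by conditioning on this event.*

The relative entropy of $P$ from the original distribution is $\tau$. The chain rule gives $\tau=\sum_{j=0}^\ell\tau_j$, where
$$\tau_0=m\log2-H(S),\qquad\tau_j=\mathbb E\log\frac{P(Y_j\mid S,Y_{<j})}{M_j(Y_j\mid S,Y_{<j})}\quad(j\ge1).$$

We will reveal all but $k$ of the coins to the guesser, choosing $k$ so that the remaining coins are nearly independent at a typical step. If $\tau$ is small, each step then moves their log-odds by little more than $\varepsilon_0$. This bounds the expected payoff under $P$, which we know to be large.

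### 5.1 Choosing a Scale

Let $\pi$ be an independent uniform permutation of $[m]$. For $k\in[m]$, put
$$B=\{\pi(1),\dots,\pi(k)\},\qquad\mathcal F_j=(\pi,S_{[m]\setminus B},Y_{\le j}),\qquad h_j(k)=H(S_{\pi(k)}\mid\mathcal F_j).$$
By symmetry and the chain rule, the total correlation of the hidden coins is
$$\mathrm{TC}_j(k):=\sum_{i\le k}H(S_{\pi(i)}\mid\mathcal F_j)-H(S_B\mid\mathcal F_j)=kh_j(k)-\sum_{i\le k}h_j(i)\ \ge0.$$
Since $H(S_B\mid\mathcal F_0)\ge H(S)-(m-k)\log2$, we have $\mathrm{TC}_0(k)\le\tau_0$.

**Lemma 5.2.** *Let $L>0$, $k_1\le m$, and $k_0=k_1e^{-L}/2\ge1$. Some integer $k\in[k_0,k_1]$ satisfies $\frac1\ell\sum_{j=1}^\ell\mathrm{TC}_j(k)\le k/L$.*

*Proof.* The averages $\bar h_j(k)=\frac1k\sum_{i\le k}h_j(i)$ lie in $[0,\log2]$. For $k\ge2$,
$$\bar h_j(k)-\bar h_j(k-1)=\frac{\mathrm{TC}_j(k)}{k(k-1)}.$$
Also $\mathrm{TC}_j(1)=0$. Hence $\sum_k\mathrm{TC}_j(k)/k^2\le1$ for every $j$. Now average over $j$ and use $\sum_{k_0\le k\le k_1}1/k\ge\log(k_1/(2k_0))=L$. ∎

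### 5.2 Analysis of One Step

Fix $k$ and $j\ge1$. For $i\le k$, define the posterior probabilities before and after step $j$:
$$b_i=P[S_{\pi(i)}=1\mid\mathcal F_{j-1}],\qquad a_i=P[S_{\pi(i)}=1\mid\mathcal F_j].$$
For $b\in(0,1)$, define $b^\pm$ by $\operatorname{logit}b^\pm=\operatorname{logit}b\pm\varepsilon_0$. Let $a_i'$ be the point of $[b_i^-,b_i^+]$ nearest to $a_i$. If $b_i\in\{0,1\}$, we have $a_i=b_i$ almost surely and set $a_i'=b_i^\pm=b_i$. Such coordinates contribute no error below.

**Lemma 5.3.** *With $\gamma=k2^k\delta_0$,*
$$\sum_{i\le k}\mathbb E\,\mathrm{kl}(a_i\|a_i')\le\mathrm{TC}_{j-1}-\mathrm{TC}_j+\varepsilon_0\sqrt{k\,\mathrm{TC}_j/2}+\tau_j+\gamma .$$

*Proof.* Write $\nu_a$ for the product distribution with marginals $a_i$. The relative entropy of the law of $S_B$ given $\mathcal F_j$ from $\nu_a$ has mean $\mathrm{TC}_j$. Apply Lemma 4.1, and then couple $\nu_a$ to $\nu_{a'}$ coordinatewise. This gives a vector $S'$ that equals $S$ outside $B$, such that $S'_B$ has law $\nu_{a'}$ given $\mathcal F_j$ and
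$$\mathbb E\,d(S,S')\le\sqrt{k\,\mathrm{TC}_j/2}+\sum_i\mathbb E|a_i-a_i'|.\tag{2}$$

Suppressing the history, define
$$g(y\mid s)=\max_{\tilde s}\ e^{-\varepsilon_0d(s,\tilde s)}M_j(y\mid\tilde s),$$
where $\tilde s$ ranges over the $2^k$ inputs that agree with $s$ outside $B$. Then $g\ge M_j$, and flipping a coordinate in $B$ changes $g$ by a factor of at most $e^{\varepsilon_0}$. By group privacy,
$$\int g(y\mid s)\,dy\le1+\sum_{\tilde s}\int\big(e^{-\varepsilon_0d(s,\tilde s)}M_j(y\mid\tilde s)-M_j(y\mid s)\big)_+dy\le1+\gamma.$$

Let $\rho$ be the density of $Y_j$ given $\mathcal F_{j-1}$. Then
$$I(S_B;Y_j\mid\mathcal F_{j-1})=\tau_j+\mathbb E\log\frac{M_j(Y_j\mid S)}{\rho(Y_j)}\le\tau_j+\varepsilon_0\,\mathbb E\,d(S,S')+\mathbb E\log\frac{g(Y_j\mid S')}{\rho(Y_j)}.\tag{3}$$
Given $\mathcal F_{j-1}$, the pair $(Y_j,S'_B)$ has density $\rho\cdot\nu_{a'}$. So Jensen's inequality gives
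$$\mathbb E\log\frac{g(Y_j\mid S')}{\rho(Y_j)}-\sum_i\mathbb E\,\mathrm{kl}(a_i'\|b_i)=\mathbb E\log\frac{g(Y_j\mid S')\,\nu_b(S'_B)}{\rho(Y_j)\,\nu_{a'}(S'_B)}\le\log(1+\gamma)\le\gamma.\tag{4}$$
By the definition of total correlation,
$$I(S_B;Y_j\mid\mathcal F_{j-1})=\sum_i\mathbb E\,\mathrm{kl}(a_i\|b_i)-\mathrm{TC}_{j-1}+\mathrm{TC}_j.\tag{5}$$
Finally, (1) and the choice of $a_i'$ give
$$\mathrm{kl}(a_i\|b_i)=\mathrm{kl}(a_i\|a_i')+\mathrm{kl}(a_i'\|b_i)+\varepsilon_0|a_i-a_i'|.$$
Substitute this into (5), and bound the left side of (5) using (2)–(4). The terms $\mathrm{kl}(a_i'\|b_i)$ and $\varepsilon_0|a_i-a_i'|$ cancel, which leaves the claim. ∎

### 5.3 Comparison with Randomized Response

Restoring the index $j$, define the accumulated error
$$\Delta=\frac1k\sum_{j=1}^\ell\sum_{i\le k}\mathbb E\,\mathrm{kl}(a_{j,i}\|a'_{j,i}).$$

**Lemma 5.4.** *With $\Gamma=(1+e^\varepsilon)^2/\eta$,*
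$$\mathbb E[\Pi]/m\le\delta_*(\varepsilon)+\eta/2+\Gamma\big(\Delta+\mu\sqrt{2\Delta}\big).$$

*Proof.* The best expected payoff on a coin with posterior $a$ is
$$\varphi(a)=\max\{0,\ a-e^\varepsilon(1-a),\ 1-a-e^\varepsilon a\}.$$
Since $\pi$ is independent of $(S,T)$ and $\mathcal F_\ell$ determines $T$, we have $\mathbb E[\Pi]/m\le\frac1k\sum_i\mathbb E\,\varphi(a_{\ell,i})$.

Obtain $V_\ell$ from $\varphi$ by replacing the maximum with the soft maximum $\zeta^{-1}\log\sum e^{\zeta(\cdot)}$, where $\zeta=2\log(3)/\eta$. Then $\varphi\le V_\ell\le\varphi+\eta/2$ and $0\le V_\ell''\le\zeta(1+e^\varepsilon)^2\le4\Gamma$. Define recursively
$$V_{j-1}(b)=w^+V_j(b^+)+w^-V_j(b^-),$$
where $w^\pm$ are the probabilities of the two outcomes of $\varepsilon_0$-DP randomized response under the prior $b$. Note that $w^+b^++w^-b^-=b$. After $\ell$ randomized responses on a uniform bit, the mean of $\varphi$ is $\delta_*(\varepsilon)$. Hence $V_0(1/2)\le\delta_*(\varepsilon)+\eta/2$.

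We claim that, for all $j$,
$$0\le V_j''(b)\le\frac{\Gamma}{b(1-b)}.\tag{6}$$
This holds for $j=\ell$. Both $w^\pm$ and $w^\pm b^\pm$ are affine in $b$, and $db^\pm/db=b^\pm(1-b^\pm)/(b(1-b))$. So, by induction and the concavity of $x(1-x)$,
$$0\le V_{j-1}''(b)=\sum_\pm w^\pm V_j''(b^\pm)\Big(\frac{db^\pm}{db}\Big)^2\le\frac{\Gamma\sum_\pm w^\pm b^\pm(1-b^\pm)}{b^2(1-b)^2}\le\frac\Gamma{b(1-b)}.$$

Now fix a step and a coordinate. Let $\kappa$ be the slope of the chord of $V_j$ over $[b^-,b^+]$. Convexity and (6) give
$$\begin{aligned}V_j(a')&\le V_{j-1}(b)+\kappa(a'-b),\\|V_j'(a')-\kappa|&\le V_j'(b^+)-V_j'(b^-)\le2\Gamma\varepsilon_0,\\V_j(a)&\le V_j(a')+V_j'(a')(a-a')+\Gamma\,\mathrm{kl}(a\|a').\end{aligned}$$
Combining these,
$$V_j(a)\le V_{j-1}(b)+\kappa(a-b)+2\Gamma\varepsilon_0|a-a'|+\Gamma\,\mathrm{kl}(a\|a').$$
The term $\kappa(a-b)$ has mean zero given $\mathcal F_{j-1}$. Sum over the steps and average over the coordinates. By Pinsker and Cauchy–Schwarz, the error terms total at most $\Gamma(\mu\sqrt{2\Delta}+\Delta)$.

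This leaves the starting value $\frac1k\sum_i\mathbb E\,V_0(a_{0,i})$, where $a_{0,i}=P[S_{\pi(i)}=1\mid\mathcal F_0]$. Under $P$ these priors need not equal $1/2$, so **we include in $\Delta$ a term for $j=0$**, with $a'_{0,i}=1/2$. By symmetry $V_0'(1/2)=0$. Thus (6) gives $V_0(a)\le V_0(1/2)+\Gamma\,\mathrm{kl}(a\|1/2)$, which proves the lemma for
$$\Delta=\frac1k\sum_{j=0}^\ell\sum_{i\le k}\mathbb E\,\mathrm{kl}(a_{j,i}\|a'_{j,i}).\qquad∎$$

*Proof of Theorem 5.1.* Let $L=2\bar\varepsilon^2/\alpha^2$, $k_1=m'/2$, and $k_0=k_1e^{-L}/2$. We must show that $\tau+1\ge\alpha k_0/2$. This is trivial if $k_0<1$. Otherwise take $k$ from Lemma 5.2, and note that $\ell\gamma\le e^{2k}\ell\delta_0\le1$.

The $j=0$ term of $k\Delta$ is $k\log2-kh_0(k)$. Its sum with $\mathrm{TC}_0$ is $k\log2-H(S_B\mid\mathcal F_0)\le\tau_0$. Summing Lemma 5.3 over $j\ge1$ telescopes the total correlations, so
$$\Delta\le\frac{\tau+1}k+\varepsilon_0\sum_{j=1}^\ell\sqrt{\frac{\mathrm{TC}_j}{2k}}\le\frac{\tau+1}k+\frac{\bar\varepsilon}{\sqrt{2L}}=\frac{\tau+1}k+\frac\alpha2 .$$
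Under $P$ we always have $\Pi/m\ge\delta_*(\varepsilon)+\eta$. Lemma 5.4 therefore gives $\Gamma(\Delta+\mu\sqrt{2\Delta})\ge\eta/2$. If $\Delta<\alpha$, both terms on the left would be below $\eta/4$. Hence $\Delta\ge\alpha$, and $\tau+1\ge\alpha k/2\ge\alpha k_0/2$. ∎

## 6 A Pathological Composition

The factor $e^{-O(\bar\varepsilon^2)}$ in Theorem 5.1 comes from the search over scales in Lemma 5.2. We now show that it is necessary.

**Theorem 6.1 (Lower Bound).** *Fix $q\in(0,1)$ and $\mu_0>0$. There are $c,C>0$ such that, whenever $\mu\le\mu_0$, $\bar\varepsilon\ge C$, and $r\le m$, some $\ell$-step composition makes $r$ guesses and satisfies*
$$\mathbb P[W\ge qr]\ge\exp\Big(-\frac{C\log(2+1/\mu)}{\mu^2}-\min\Big\{r,\frac{\log(1/\delta_0)}{\mu^2}\Big\}e^{-c\bar\varepsilon^2}\Big).$$
*All but at most one of its steps are pure DP.*

The idea is as follows. Public randomness and the input together single out a sample from an $\varepsilon_1$-DP algorithm. We identify that sample by reading random hashes of it. Each hash eliminates rivals, which makes the sample more stable and lets the next step read a longer hash. The hash length doubles every $O(\varepsilon_1/\varepsilon_0)$ steps.

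Accurate guesses need $K\approx1/\varepsilon_1^2$ such samples. If we stagger them so that their hash lengths form a geometric sequence, then one private step can serve all of them. With $\varepsilon_1\approx1/\bar\varepsilon$, there is time for about $\bar\varepsilon^2$ doublings of each.

**Proposition 6.2 (General Form of the Construction).** *Let $\varepsilon_0\le\min\{1,\varepsilon_1\}$, $\varepsilon_1\le\varepsilon_2$, and $K\ge2$. Let $R$ be an adaptive composition of $\varepsilon_1$-DP steps $R_1,\dots,R_K$ with outputs in a finite set $\mathcal Y$. Suppose the full transcript of $R$ is $\varepsilon_2$-DP. Let*
$$n=\lceil32\varepsilon_1/\varepsilon_0\rceil,\qquad t\ge n\log n,\qquad\Lambda=\min\{\log|\mathcal Y|,\ n\log(1/\delta_0)\}.$$
*For an absolute constant $C_0$, there is a composition $A$ of at most*
$$2nK+C_0\Big(\frac{\varepsilon_2}{\varepsilon_0}\log K+\frac{\varepsilon_2^2}{\varepsilon_0^2\,t}\Big)\tag{7}$$
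*steps, each $(\varepsilon_0,\delta_0)$-DP and all but at most one pure, such that for all inputs $s$ and transcripts $y$,*
$$\mathbb P[A(s)=y]\ge\tfrac12\exp\big(-t-K2^{1-K}\Lambda\big)\cdot\mathbb P[R(s)=y].$$

We need a subroutine for reading a label.

**Lemma 6.3.** *Suppose finitely many candidates have scores of sensitivity 1 and public labels from a set of size at most $Q$, where $Q\ge2$. Let $x>0$. There is a composition of $n'=\lceil128(x^{-1}+x^{-2})\log Q\rceil$ pure $\varepsilon_0$-DP steps that outputs a label in use. If one candidate beats all the others by $x/\varepsilon_0$, the output is its label with probability at least $1-1/Q$.*

*Proof.* Assume at least two labels are in use. Let $\sigma_z(s)$ be the best score with label $z$, and put $F_z=\frac12(\sigma_z-\max_{z'\ne z}\sigma_{z'})_+$. Each coordinate has sensitivity 1, and at most one is nonzero. If neighbors $s,s'$ have different nonzero coordinates $z,z'$, then
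$$F_z(s)+F_{z'}(s')\le\tfrac12\big(\sigma_z(s)-\sigma_{z'}(s)+\sigma_{z'}(s')-\sigma_z(s')\big)\le1.$$
So $F$ has $\ell_1$-sensitivity 1. Release it $n'$ times with Laplace noise, and output the label with the largest total.

A given wrong label wins only if a sum of $2n'$ standard Laplace variables is at least $n'x/2$. Take $\zeta=\min\{x,1\}/16$. By Chernoff's bound, the probability is at most
$$(1-\zeta^2)^{-2n'}e^{-\zeta n'x/2}\le e^{4n'\zeta^2-\zeta n'x/2}\le e^{-n'\min\{x,x^2\}/64}\le Q^{-2}.$$
A union bound finishes the proof. ∎

### 6.1 The Algorithm

Set
$$\theta=2^{1-K}\Lambda,\quad w=t+K,\quad b=\theta+w,\quad N=\lceil e^{w+K}\rceil,\quad\mathcal I=[w,w+K].$$

**Public randomness.** Form a tree whose nodes at depth $i\le K$ are the sequences $(y_1,\omega_1,\dots,y_i,\omega_i)$. Here $y_{\le i}$ is a possible partial transcript of $R$, and the *seeds* $\omega_1,\dots,\omega_i$ lie in $[N]$. By pure DP, the possible transcripts do not depend on the input.

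Give each non-root node $\nu$ an independent standard exponential mark $G_\nu$. Give each leaf $\lambda$ a second such mark $G'_\lambda$. For a node $\nu$ at depth $i$ and a leaf $\lambda$ with path $\nu_1,\dots,\nu_K$, define
$$\begin{aligned}u_\nu(s)&=\log R_i(y_i\mid s,y_{<i})+G_\nu-\theta,\\f_\lambda(s)&=\sum_iu_{\nu_i}(s)-4\max_i\operatorname{dist}(u_{\nu_i}(s),\mathcal I)-K\log(NK)+G'_\lambda,\\L_\lambda(s)&=\max_i\,(w-u_{\nu_i}(s))/\varepsilon_1.\end{aligned}$$
Each $u_\nu$ has sensitivity at most $\varepsilon_1$. The sum along a path has sensitivity at most $\varepsilon_2$, because the transcript of $R$ is $\varepsilon_2$-DP. So the score $f_\lambda/(5\varepsilon_2)$ and the loss $L_\lambda$ have sensitivity at most 1.

**Phase 1: choose the seeds.** Let $J\ge0$ be the least integer with $2^Jt\ge K\log N$. Start with all leaves surviving. For $j=0,\dots,J$, do the following with $Q_j=\lceil e^{2^jt}\rceil$.

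1. If $j<J$, give every leaf a fresh uniform label in $[Q_j]$. If $j=J$, label each leaf by its vector of seeds.
2. Apply Lemma 6.3 to the survivors, with scores $f_\lambda/(5\varepsilon_2)$ and $x=2^jt\varepsilon_0/(10\varepsilon_2)$.
3. Keep the survivors that have the reported label.

**Phase 2: read staggered hashes.** Restart with all leaves that have the reported seeds. Run rounds $p=1,\dots,2K-1$, each consisting of $n$ steps. In round $p$, depth $i$ has *age* $a=p-i$, and it is *active* if $0\le a<K$. Each step does the following.

1. Give every node at an active depth a fresh uniform label from a set of size $\lceil e^{2^ab/n}\rceil$, where $a$ is the age of that depth. Label each leaf by the tuple of these labels along its path.
2. Choose a tuple $z$ in use among the survivors, with probability proportional to $e^{-\varepsilon_0L_z/2}$. Here $L_z$ is the least loss of a survivor labeled $z$.
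3. Keep the survivors labeled $z$.

**Phase 3: output.** If $\Lambda=\log|\mathcal Y|$, or if only one leaf survives, choose the first survivor in a fixed order. Otherwise let $\mathrm{gap}(s)$ be the difference between the two smallest losses of survivors. Release the survivor of least loss if
$$\mathrm{gap}(s)/2+\mathrm{Lap}(1/\varepsilon_0)>1+\log(1/\delta_0)/\varepsilon_0,$$
and release $\bot$ otherwise. The output of $A$ is the transcript of the chosen leaf.

### 6.2 Proof of Proposition 6.2

**Privacy and length.** The steps in Phases 1 and 2 are $\varepsilon_0$-DP for every history. Phase 3 is propose-test-release [DL09]. If two neighbors have the same best leaf, it is $\varepsilon_0$-DP on that pair, since $\mathrm{gap}/2$ has sensitivity 1. Otherwise both gaps are at most 2, and each input gives $\bot$ with probability at least $1-\delta_0$.

Stage $j$ of Phase 1 takes $O(\varepsilon_2/\varepsilon_0+\varepsilon_2^2/(\varepsilon_0^22^jt))$ steps, and $J=O(\log K)$. The other phases take at most $2nK$ steps. This proves (7).

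**Lucky leaves.** Fix $s$ and a leaf $\lambda$ with transcript $y$ and path $\nu_1,\dots,\nu_K$. Call $\lambda$ *lucky* if every $u_{\nu_i}$ lies in $\mathcal I$ and $f_\lambda\ge t$.

The density of $u_\nu$ at $z$ is at most $R_i(y_i\mid s,y_{<i})e^{-\theta-z}$, with equality for $z\ge0$. On $\mathcal I^K$ we have $\sum_iz_i\le K\log N$, so the threshold that $G'_\lambda$ must exceed is positive. Therefore
$$\mathbb P[\lambda\text{ lucky}]=\int_{\mathcal I^K}\mathbb P[R(s)=y]\,e^{-K\theta-\sum z_i}\cdot\frac{e^{-t+\sum z_i}}{(NK)^K}\,dz=\frac{e^{-t-K\theta}}{N^K}\,\mathbb P[R(s)=y].$$
There are $N^K$ leaves with transcript $y$, and the algorithm chooses at most one leaf. So it suffices to show that, conditioned on $\lambda$ being lucky, it is chosen with probability at least $1/2$. We condition on this from now on. The labels, and all marks off the path of $\lambda$, keep their original distribution.

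**Phase 1 finds the seeds of $\lambda$.** We first show that, for every real $x$,
$$\mathbb E\,\big|\{\lambda'\ne\lambda:f_{\lambda'}\ge x\}\big|\le4e^{-x}.\tag{8}$$
Averaging over $G'_{\lambda'}$ bounds the left side by $e^{-x}\sum_{\lambda'\ne\lambda}\mathbb E\exp(f_{\lambda'}-G'_{\lambda'})$.

Consider the leaves that share exactly $i<K$ non-root nodes with $\lambda$, and put $k=K-i$. Each shared node contributes a factor $e^u/(NK)\le1/K$. The joint densities of the other $k$ values of $u$, summed over these leaves, are at most $N^ke^{-\sum z_j}$. So these leaves contribute at most
$$K^{-i}K^{-k}\int_{\mathbb R^k}e^{-4\max_j\operatorname{dist}(z_j,\mathcal I)}dz=K^{-i}\int_0^\infty4e^{-4\xi}\Big(1+\frac{2\xi}K\Big)^kd\xi\le2K^{-i}.$$
Summing over $i$ proves (8).

Another leaf matches all labels of $\lambda$ before stage $j$ with probability at most $e^{-(2^j-1)t}$. By (8), the probability that some such leaf has $f_{\lambda'}\ge t-2^{j-1}t$ is at most $4e^{-2^{j-1}t}$. If none does and the earlier stages were correct, then $\lambda$ has the lead required by Lemma 6.3. Thus Phase 1 fails with probability at most
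$$\sum_{j\ge0}\big(4e^{-2^{j-1}t}+e^{-2^jt}\big)\le10e^{-t/2}.$$

**Phase 2 keeps $\lambda$.** A *rival* at depth $i$ is a node other than $\nu_i$ with the same parent and the same seed. For $0\le a\le K$, say that it *reaches age $a$* if its labels match those of $\nu_i$ at all ages below $a$. This has probability at most $e^{-(2^a-1)b}$.

The expected number of rivals at depth $i$ with $u\ge x$ is at most $e^{-\theta-x}$. So the expected number that reach age $a$ and have $u\ge w-2^{a-1}b$ is at most $e^{-2^{a-1}b}$. Summing over $i$ and $a$, except with probability $2Ke^{-b/2}\le2e^{-t/2}$,
$$\text{every leaf through a rival that reaches age }a\text{ has loss above }2^{a-1}b/\varepsilon_1.\tag{9}$$

Assume (9), and consider a step before which all choices were correct. The tuple of $\lambda$ has weight at least 1, because $L_\lambda\le0$.

Take a wrong tuple whose shallowest wrong entry is at depth $i$, and let $a$ be the age of that depth. Any survivor with this tuple leaves the path of $\lambda$ at some depth $i'\le i$. Shallower depths are older, so it does so through a rival that has reached age $a$. By (9), the tuple has weight at most
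$$\exp\big(-2^ab\,\varepsilon_0/(4\varepsilon_1)\big)\le\exp(-8\cdot2^ab/n).$$
Such a tuple is determined by its entries of age at most $a$. Since $b\ge n$, the number of such tuples is at most
$$\prod_{a'\le a}\lceil e^{2^{a'}b/n}\rceil\le\exp(4\cdot2^ab/n).$$
Each pair $(i,a)$ occurs in $n$ steps. So the total probability of a wrong choice is at most
$$Kn\sum_{a\ge0}e^{-4\cdot2^ab/n}\le2Kn\,e^{-4(t+K)/n}\le2n^2e^{-4t/n}\le2/n^2.$$

**Phase 3 outputs $\lambda$.** Every other survivor passes through a rival that has reached age $K$.

If $\Lambda=\log|\mathcal Y|$, the expected number of such rivals is at most $K|\mathcal Y|e^{-(2^K-1)b}\le Ke^{-w}\le e^{-t}$.

Otherwise $\Lambda=n\log(1/\delta_0)$. If another leaf survives, then (9) shows that $\lambda$ has the least loss and that
$$\frac{\mathrm{gap}}2\ge\frac{2^{K-2}b}{\varepsilon_1}\ge\frac{16(\Lambda+2w)}{n\varepsilon_0}\ge\frac{16\log(1/\delta_0)+32}{\varepsilon_0}.$$
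The test then fails with probability at most $e^{-31}$.

Since $n\ge32$ and $t\ge n\log n>100$, the failure probabilities sum to less than $1/2$. ∎

### 6.3 Setting the Parameters

*Proof of Theorem 6.1.* Constants in this proof may depend on $q$ and $\mu_0$. Set
$$\varepsilon_2=\log\frac4{1-q},\qquad c_1=\min\Big\{\frac{1-q}{660\,\varepsilon_2},\frac{\varepsilon_2}{\mu_0^2}\Big\},$$
$$D=\lfloor c_1\bar\varepsilon\rfloor,\qquad\varepsilon_1=\frac{\varepsilon_2}D,\qquad K=\Big\lceil\frac{4D^2}{1-q}\Big\rceil.$$
For large $\bar\varepsilon$ we have $D\ge1$ and $\varepsilon_0=\mu^2/\bar\varepsilon\le\min\{1,\varepsilon_1\}$.

The algorithm $R$ keeps a counter, initially zero, for each of the first $r$ coins. In each of its $K$ steps, it releases an $\varepsilon_1$-DP randomized response for every coin whose counter has not reached $\pm D$. It adds each response to the corresponding counter, and releases 0 for the stopped coins. Thus $|\mathcal Y|=3^r$.

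Flipping a coin changes the log-likelihood of a transcript by $\varepsilon_1$ times that coin's final counter, up to sign. So the transcript is $\varepsilon_2$-DP.

We guess each coin by the sign of its counter, breaking ties arbitrarily. If run until absorption, a counter ends on the wrong side with probability $1/(1+e^{\varepsilon_2})\le(1-q)/4$. By Wald's identity, its expected absorption time is
$$D\,\frac{\tanh(D\varepsilon_1/2)}{\tanh(\varepsilon_1/2)}\le D^2.$$
So it is unabsorbed after $K$ steps with probability at most $(1-q)/4$. Each guess is therefore wrong with probability at most $(1-q)/2$. By Markov's inequality, $R$ achieves $W\ge qr$ with probability at least $1/2$.

Apply Proposition 6.2 with $t=\max\{n\log n,\ 4C_0\varepsilon_2^2/\mu^2\}$, guessing arbitrarily on $\bot$. The first term of (7) satisfies
$$2nK\le\frac{66\,\varepsilon_2}{D\varepsilon_0}\cdot\frac{5D^2}{1-q}\le\frac{\bar\varepsilon}{2\varepsilon_0}=\frac\ell2.$$
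The rest of (7) is at most $\ell\,(C_0\varepsilon_2\log(K)/\bar\varepsilon+1/4)$. Since $K=\Theta(\bar\varepsilon^2)$, this is at most $\ell/2$ for large $\bar\varepsilon$. We pad with trivial steps to get exactly $\ell$.

The resulting composition has
$$\mathbb P[W\ge qr]\ge\tfrac14\exp(-t-K2^{1-K}\Lambda).$$
Finally, $n=O(1/\mu^2)$. Hence $t=O(\log(2+1/\mu)/\mu^2)$ and $\Lambda=O(\min\{r,\log(1/\delta_0)/\mu^2\})$. Also $K2^{1-K}=e^{-\Omega(\bar\varepsilon^2)}$, which gives the stated bound. ∎

*Proof of Theorem 2.1.* Here $\mu$ is fixed and $\bar\varepsilon^2=\mu^2\ell$. The lower bound follows from Theorem 6.1, since $v\le qr$ and $\min\{r,\log(1/\delta_0)/\mu^2\}\le(1+\mu^{-2})\bar m$.

For the upper bound, $W\ge v$ implies $\Pi\ge(\delta_*(\varepsilon)+\eta)m$. Apply Theorem 5.1 with $m'\ge\bar m-\log\ell$. For large $\ell$, the term $\log\ell$ changes the bound by a factor less than $3/e$. ∎

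## 7 Discussion

For a single pure DP step, [SNJ23] show that canaries can replace runs one for one. We have shown that under composition the exchange rate is $e^{-\Theta(\ell)}$.

For pure steps, Theorems 5.1 and 6.1 say more. The rate is $e^{-\Theta(\bar\varepsilon^2)}$ for large $\bar\varepsilon$, uniformly over $\mu\le\mu_0$. So advanced composition sets the threshold for the fraction of correct guesses, while basic composition sets the number of canaries needed to rely on that threshold.

**Limitations:** Our results are asymptotic and the constants are poor. The upper bound is not numerically useful at current experimental scales. The constant $\beta_1$ is independent of $m$ and $\ell$, but it is small, so the lower bound does not address 95% confidence.

The construction is computationally inefficient, and its queries are not sums of clipped gradients. It shows what follows from the privacy of the steps alone, and does not show that DP-SGD is pathological. It also concerns end-to-end guess counts, so it does not restrict audits that test steps individually.

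**Directions for further work:**

- **Sharp constants:** For pure steps, is the exchange rate $e^{-(c_*+o(1))\bar\varepsilon^2}$ for an explicit $c_*$?
- **Efficient steps:** Does the rate improve if each step must run in polynomial time?
- **Moderate confidence:** What is the largest significance level at which exponentially many canaries are still needed?
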